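\documentclass[conference,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,bm,cite}
\newtheorem{theo}{Theorem}
\newtheorem{lemm}{Lemma}
\theoremstyle{definition}
\newtheorem{rmrk}{Remark}
\newcommand{\x}{\bm{x}}
\newcommand{\g}{\bm{g}}
\newcommand{\bu}{\bm{u}}
\newcommand{\bv}{\bm{v}}
\newcommand{\sg}{\bm{\sigma}}
\newcommand{\D}{\bm{D}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\cone}{cone}

\begin{document}

\title{Exact Block Selection by the Latent Optimally Partitioned-$\ell_2/\ell_1$ Penalty with Application to Sharp Recovery Thresholds}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper determines which blocks the latent optimally partitioned (LOP)-$\ell_2/\ell_1$ penalty selects, and how many Gaussian measurements it needs for exact recovery. Kuroda, Cavalcante, and Yukawa gave a sufficient condition for a partition to be selected when a Lagrange multiplier is at most $1/4$. We first give a necessary and sufficient condition for every nonzero signal and every multiplier, and show that the selected partitions are nested. From this we derive the recovery threshold, with its exact leading constant, for each signal and each tuning in the sparse regime. For well-separated clusters of arbitrary positions, lengths, and magnitudes, the optimally tuned penalty has the same first-order threshold as the mixed $\ell_2/\ell_1$ norm on known blocks of the mean cluster length. Multipliers up to $1/4$, by contrast, save at most a factor of two over the $\ell_1$ norm in the sparse regime.
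\end{abstract}

\section{Introduction}
A sparse signal whose nonzero entries form a few clusters can be recovered from fewer measurements than a general sparse signal. When the clusters follow a known partition, the mixed $\ell_2/\ell_1$ norm realizes this gain \cite{YL,SPH,DJM}. Often, however, neither the positions nor the lengths of the clusters are known.

The latent optimally partitioned (LOP)-$\ell_2/\ell_1$ penalty of \cite{KK} is a convex penalty that chooses the partition by itself. Essentially the same function appears in \cite{ABMP}, and nonconvex and learned variants have been developed recently \cite{F1,F2}. To our knowledge, the strongest description of the chosen partition is \cite[Theorem 1]{KCY}. That theorem gives only a sufficient condition. It requires a Lagrange multiplier $\beta\le1/4$ and almost constant magnitudes inside long blocks, and it does not show that any signal is recovered.

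Our first aim is to remove these restrictions. Theorem \ref{th:select} characterizes the selected partition for every nonzero signal and every $\beta\ge0$ by inequalities that are linear in $\beta$. It also shows that blocks can only merge as $\beta$ grows, so that all selected partitions of a signal of length $N$ are found in $O(N\log N)$ operations.

Our second aim is to quantify the benefit of this selection for recovery. Theorem \ref{th:threshold} gives the first-order Gaussian phase transition of the penalty, and Theorem \ref{th:optimal} optimizes it over the tuning parameter. For $s$ nonzero entries in $R=o(N)$ well-separated clusters, the optimum is
\begin{equation}\label{eq:mstar}
m^\star:=s\Bigl(1+q-\frac sN\Bigr),\qquad\text{where $q>1$ solves}\quad q-1-\log q=\frac{2R}{s}\log\frac Ns .
\end{equation}
This is also the threshold of the mixed $\ell_2/\ell_1$ norm on a known partition into blocks of length $s/R$. Upper bounds of comparable order are known for greedy model-based recovery \cite{CIHB} and for the latent group lasso with prescribed groups \cite{RRN}. The contribution here is a pair of matching upper and lower bounds for the LOP-$\ell_2/\ell_1$ penalty itself.

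\section{Preliminaries}
We write $[N]:=\{1,\dots,N\}$, $a_+:=\max\{a,0\}$, and $\|\cdot\|$ for the $\ell_2$ norm. An interval is a nonempty set of consecutive indices, and $\x_A$ is the subvector of $\x$ indexed by $A\subset[N]$. The difference operator is $\D\sg:=(\sigma_{n+1}-\sigma_n)_{n=1}^{N-1}$, and $c(A):=\|\D\bm 1_A\|_1$ counts the adjacent pairs with exactly one index in $A$.

\subsection{Runs, gaps, and signed partitions}
Throughout, $\x\in\mathbb R^N\setminus\{\bm0\}$. A \emph{run} is a maximal interval of nonzero entries of $\x$, and a \emph{gap} is a maximal interval of zero entries. Let $s:=|\supp\x|$ and let $R$ be the number of runs. Each gap $G$ has $c(G)\in\{1,2\}$ neighbors. We have $\sum_Gc(G)\le2R$, with equality if $x_1=x_N=0$.

A \emph{signed partition} consists of intervals $\B_1,\dots,\B_K$ that partition $[N]$ from left to right, and signs $\nu_1,\dots,\nu_{K-1}\in\{\pm1\}$. The signed partition of a vector $\sg$ consists of its maximal intervals of constancy and the signs of its jumps. Given $\beta\ge0$, we set $\nu_0=\nu_K=0$ and
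\begin{equation}\label{eq:d}
\eta_k:=\nu_{k-1}-\nu_k,\qquad d_k:=|\B_k|+2\beta\eta_k,\qquad E_k:=\|\x_{\B_k}\|^2 .
\end{equation}
When $d_k>0$, we also set
\[
\varsigma_k:=\sqrt{E_k/d_k},\qquad w_k:=\frac{\sqrt{d_k}}2+\frac{|\B_k|}{2\sqrt{d_k}} .
\]

\subsection{The LOP-$\ell_2/\ell_1$ penalty and earlier results}
Let $\phi(a,\sigma):=a^2/(2\sigma)+\sigma/2$ for $\sigma>0$, $\phi(0,0):=0$, and $\phi:=\infty$ elsewhere. This function is convex, lower semicontinuous, and positively homogeneous. The LOP-$\ell_2/\ell_1$ penalty with parameter $\alpha>0$ is
\begin{equation}\label{eq:psi}
\psi_\alpha(\x):=\min_{\|\D\sg\|_1\le\alpha}\ \sum_{n=1}^N\phi(x_n,\sigma_n).
\end{equation}
Its Lagrangian form with multiplier $\beta\ge0$ is
\[
\Omega_\beta(\x):=\min_{\sg}\Lambda_\beta(\sg),\qquad
\Lambda_\beta(\sg):=\sum_{n=1}^N\phi(x_n,\sigma_n)+\beta\|\D\sg\|_1 .
\]
Both minima are attained because $\phi(a,\sigma)\ge|\sigma|/2$.

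The result of \cite{KCY} concerns a candidate $\hat\sg$ with $\supp\hat\sg=\supp\x$ that equals $\varsigma_k$ on each nonzero block of its own signed partition, with distinct values on consecutive nonzero blocks. Let $\bm W$ be the submatrix of $\D^{\mathsf T}$ with rows in $\supp\x$ and columns outside $\supp(\D\hat\sg)$. For $n\in\supp\x$, let $e_n:=x_n^2/(2\hat\sigma_n^2)-1/2-\beta(\D^{\mathsf T}\sgn(\D\hat\sg))_n$. Then \cite[Theorem 1]{KCY} states that
\begin{equation}\label{eq:old}
\beta\le1/4\quad\text{and}\quad\|\bm W^\dagger\|_\infty\|\bm e\|_\infty\le\beta
\end{equation}
imply that $\hat\sg$ minimizes $\Lambda_\beta$. Here $\|\bm W^\dagger\|_\infty$ is the $\ell_\infty$ operator norm of the pseudo-inverse. If $\beta$ makes the two forms equivalent, it follows that $\psi_\alpha(\x)$ is the sum of $w_k\|\x_{\B_k}\|$ over the nonzero blocks.

We use several known ideas. Optimality conditions in terms of partial sums come from the taut string method \cite{MG,DK}, and the merging of blocks along a path is familiar from the fused lasso \cite{FHHT}. A block formula for a related penalty with monotone $\sg$ is given in \cite{MMP}. Finally, $\Omega_\beta$ is the norm that \cite{OB} associates with the submodular function $|A|+2\beta c(A)$, and the dual description \eqref{eq:dual} below is an instance of that theory.

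\section{Exact characterization of the blocks selected by the LOP-$\ell_2/\ell_1$ penalty}
In this section, we describe the minimizers of $\Lambda_\beta$ with no restriction on $\beta$ or on the nonzero signal $\x$. Call a gap $G$ \emph{open} if $|G|>2\beta c(G)$, and \emph{critical} if $|G|=2\beta c(G)$.

\begin{theo}\label{th:select}
For every $\beta\ge0$, the function $\Lambda_\beta$ has a componentwise greatest minimizer $\sg^\beta$. Call its signed partition \emph{selected at $\beta$}, and put $T(\beta):=\|\D\sg^\beta\|_1$.
\begin{enumerate}
\item[(a)] All minimizers agree on $\supp\x$ and are constant on each gap $G$. Let $\mu_G$ be their smallest value at a neighbor of $G$. The constant is $0$ if $G$ is open, arbitrary in $[0,\mu_G]$ if $G$ is critical, and $\mu_G$ otherwise.

\item[(b)] A signed partition is selected at $\beta$ if and only if
\begin{equation}\label{eq:C1}
d_k>0\quad(1\le k\le K),\qquad h_k(\beta):=\nu_k(E_{k+1}d_k-E_kd_{k+1})>0\quad(1\le k<K),
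\end{equation}
and, for each $k$ with $E_k>0$ and each proper initial segment $P$ of $\B_k$,
\begin{equation}\label{eq:C2}
\Bigl|\,|P|-\theta_P|\B_k|+2\beta\bigl((1-\theta_P)\nu_{k-1}+\theta_P\nu_k\bigr)\Bigr|\le2\beta,
\qquad\theta_P:=\|\x_P\|^2/E_k .
\end{equation}
In that case $\sg^\beta=\varsigma_k$ on $\B_k$, and $\Omega_\beta(\x)=\sum_k\sqrt{d_k}\,\|\x_{\B_k}\|$.

\item[(c)] As $\beta$ increases, the selected partition changes only by deleting boundaries, and the remaining boundaries keep their signs. The values of $\beta$ at which all the deletions occur can be computed with $O(N\log N)$ arithmetic operations and comparisons.

\item[(d)] For every $\alpha>0$, the minimum $\beta_\alpha:=\min\{\beta\ge0\mid T(\beta)\le\alpha\}$ exists. With the partition selected at $\beta=\beta_\alpha$,
\begin{equation}\label{eq:value}
\psi_\alpha(\x)=\sum_{k=1}^Kw_k\|\x_{\B_k}\|-\beta\bigl(\alpha-T(\beta)\bigr),\qquad
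\partial\psi_\alpha(\x)=\partial\Omega_\beta(\x).
\end{equation}
The term $\beta(\alpha-T(\beta))$ vanishes if no gap is critical. Every $\beta$ with $T(\beta)>0$ equals $\beta_\alpha$ for $\alpha=T(\beta)$.
\end{enumerate}
\end{theo}

\begin{proof}
(a) For $x_n\ne0$, the function $\phi(x_n,\cdot)$ is strictly convex on its domain $(0,\infty)$. Hence all minimizers agree and are positive on $\supp\x$. With these values fixed, the problem separates over the gaps.

Given $\sg_G\ge0$, let $a:=\min\{\mu_G,\min_{n\in G}\sigma_n\}$. The variation of $\sg$ over the adjacent pairs meeting $G$ is at least $\sum_n(\sigma_n-a)$, summed over the neighbors $n$ of $G$. Equality holds if $\sg_G\equiv a$. Thus replacing $\sg_G$ by the constant $a$ strictly lowers $\Lambda_\beta$, unless $\sg_G\equiv a$ already. For a constant $a\in[0,\mu_G]$, the cost is affine in $a$ with slope $|G|/2-\beta c(G)$. This proves (a) and the existence of $\sg^\beta$.

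(b) By the subdifferential sum rule, a point $\sg$ with $\Lambda_\beta(\sg)<\infty$ is a minimizer if and only if there are $z_0,\dots,z_N\in[-2\beta,2\beta]$ such that $z_0=z_N=0$, $z_n=2\beta\sgn(\sigma_{n+1}-\sigma_n)$ at every jump, and
\begin{equation}\label{eq:kkt}
z_n-z_{n-1}=1-x_n^2/\sigma_n^2\ \text{ if }\sigma_n>0,\qquad z_n-z_{n-1}\le1\ \text{ if }\sigma_n=0 .
\end{equation}

Consider first the selected partition. If $\sg^\beta=0$ on $\B_k$, then $\B_k$ is an open gap by (a). Hence $d_k=|\B_k|-2\beta c(\B_k)>0$ and $\varsigma_k=0$. If $\sg^\beta=\varsigma>0$ on $\B_k$, then $E_k>0$, because a gap that is not open shares its value with a neighbor. Summing \eqref{eq:kkt} over $\B_k$ gives $d_k=E_k/\varsigma^2>0$, so $\varsigma=\varsigma_k$. Now $h_k>0$ is the inequality $\nu_k(\varsigma_{k+1}-\varsigma_k)>0$. Summing \eqref{eq:kkt} over $P$ gives
\begin{equation}\label{eq:z}
z_{\max P}=2\beta\nu_{k-1}+|P|-\theta_Pd_k,
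\end{equation}
which is the quantity bounded in \eqref{eq:C2}.

Conversely, assume \eqref{eq:C1} and \eqref{eq:C2}, and set $\sg:=\varsigma_k$ on $\B_k$. By \eqref{eq:C1}, $\sg$ has the given signed partition. Put $z_0:=0$ and $z_{\max\B_k}:=2\beta\nu_k$. Inside a block with $E_k>0$, define $z$ by \eqref{eq:z}. Inside a block with $E_k=0$, interpolate linearly, which gives increments $1-d_k/|\B_k|<1$. Then all the optimality conditions hold, so $\sg$ is a minimizer. If $\sg\ne\sg^\beta$, then by (a) some critical gap lies strictly below its neighbors. That gap is a block with $d_k=0$, contrary to \eqref{eq:C1}.

Finally, substitution gives
\begin{equation}\label{eq:subst}
\sum_n\phi(x_n,\sigma^\beta_n)=\sum_kw_k\|\x_{\B_k}\|,\qquad T(\beta)=\sum_k\eta_k\varsigma_k,
\end{equation}
and the formula for $\Omega_\beta(\x)$ follows from \eqref{eq:d}.

(c) Fix the signed partition selected at some $\beta_0$. Each condition \eqref{eq:C2} has the form $-2\beta(1+\lambda)\le a\le2\beta(1-\lambda)$, where $a$ and $\lambda\in[-1,1]$ do not depend on $\beta$. It therefore holds for all $\beta\ge\beta_0$. If $K=1$, the partition remains selected for all such $\beta$.

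Let $K\ge2$, and let $\beta_1\in(\beta_0,\infty]$ be the first zero after $\beta_0$ of any of the affine functions $h_k$. Consider the first $\beta>\beta_0$ at which some $d_k$ vanishes; it exists because a lowest block has $\eta_k<0$. The vanishing $d_k$ has $\eta_k<0$, so $\nu_k=1$ or $\nu_{k-1}=-1$. At this $\beta$ we get $h_k=-E_kd_{k+1}\le0$ or $h_{k-1}=-E_kd_{k-1}\le0$, respectively. Hence $\beta_1<\infty$, and all $d_k$ are positive on $[\beta_0,\beta_1)$. By (b), the partition is selected on $[\beta_0,\beta_1)$ and not at $\beta_1$.

On this interval each $\varsigma_k$ is monotone in $\beta$. It is at most $\|\x\|$, since a highest block has $d_k\ge1$. So $\sg^\beta$ converges as $\beta\uparrow\beta_1$, and the limit minimizes $\Lambda_{\beta_1}$ by lower semicontinuity. By (a), $\sg^{\beta_1}$ is obtained from the limit by raising each critical gap $G$, which was a block before, to $\mu_G$. Neither step creates or reverses a jump. Thus at $\beta_1$ two adjacent blocks with nonzero energy merge exactly when their $h_k$ vanishes, and each critical gap joins its lowest neighbor or neighbors.

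Starting from $\sg^0=(|x_n|)_n$, at most $N-1$ such events cover $[0,\infty)$. Store $(|\B_k|,E_k,\nu_k)$ in a linked list and the future zeros of the $h_k$ in a heap. Each deletion changes $O(1)$ entries, which gives the operation count.

(d) Let $\hat\sg$ attain \eqref{eq:psi}. For every $\beta\ge0$ we have $\psi_\alpha\ge\Omega_\beta-\beta\alpha$ on $\mathbb R^N$. Call $\beta$ a multiplier if equality holds at $\x$. A multiplier exists, because positive constant vectors satisfy Slater's condition. For every multiplier, $\hat\sg$ minimizes $\Lambda_\beta$ and $\beta(\alpha-\|\D\hat\sg\|_1)=0$.

If some multiplier is positive, then $\hat\sg$ is not constant. Summing \eqref{eq:kkt} over a highest block $\B$ of $\hat\sg$, with value $\varsigma$, gives $\|\x_{\B}\|^2/\varsigma^2=|\B|+2\beta c(\B)$ for every multiplier $\beta$. Since $c(\B)>0$, the multiplier is unique. Denote it by $\hat\beta$.

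By (a), $\sg^\beta$ has the least variation among the minimizers of $\Lambda_\beta$, so $T(\hat\beta)\le\alpha$. If $T(\beta)=\alpha$, then $\sg^\beta$ is feasible in \eqref{eq:psi} and $\beta$ is a multiplier, so $\beta=\hat\beta$. For $\beta<\hat\beta$, adding $\Lambda_\beta(\sg^\beta)\le\Lambda_\beta(\hat\sg)$ and $\Lambda_{\hat\beta}(\hat\sg)\le\Lambda_{\hat\beta}(\sg^\beta)$ gives $T(\beta)\ge\alpha$, and hence $T(\beta)>\alpha$. This proves $\hat\beta=\beta_\alpha$ and the last sentence of (d). The value in \eqref{eq:value} follows from \eqref{eq:subst}. If no gap is critical, then $\hat\sg=\sg^{\hat\beta}$, so the correction vanishes.

The inequality $\psi_\alpha\ge\Omega_{\hat\beta}-\hat\beta\alpha$ is tight at $\x$, so $\partial\Omega_{\hat\beta}(\x)\subset\partial\psi_\alpha(\x)$. Conversely, let $\bu\in\partial\psi_\alpha(\x)$. Then $(\x,\hat\sg)$ minimizes $\sum_n\phi(x'_n,\sigma_n)-\bu^{\mathsf T}\x'$ over $(\x',\sg)$ subject to $\|\D\sg\|_1\le\alpha$. Slater's condition gives $\beta\ge0$ with
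\[
\Omega_\beta(\x')-\beta\alpha-\bu^{\mathsf T}\x'\ge\psi_\alpha(\x)-\bu^{\mathsf T}\x\qquad\text{for all }\x'.
\]
Taking $\x'=\x$ shows $\beta=\hat\beta$. The same inequality then says that $\bu\in\partial\Omega_{\hat\beta}(\x)$.
\end{proof}

\begin{rmrk}
Theorem \ref{th:select} contains \cite[Theorem 1]{KCY}. The vector $\bm e$ in \eqref{eq:old} sums to zero on each block, so the nonzero entries of $\bm W^\dagger\bm e$ are its negated partial sums. These are one half of the numbers \eqref{eq:z}. Hence \eqref{eq:C2} reads $\|\bm W^\dagger\bm e\|_\infty\le\beta$, which \eqref{eq:old} implies. For $\beta<1/4$ all gaps are open and (b) applies. For $\beta=1/4$ a gap of length one may have $d_k=0$, and the vector $z$ built in the proof still certifies optimality.
\end{rmrk}

\begin{rmrk}
We can say exactly when the clusters themselves are selected. Assume $x_1=x_N=0$. For a run $\B$, let $\zeta_\B$ be the maximum of $|P|\,\|\x_\B\|^2/(|\B|\,\|\x_P\|^2)$ over its nonempty initial and final segments $P$. Every run has $\nu_{k-1}=1$ and $\nu_k=-1$. By (b), the partition into runs and gaps is selected if and only if
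\[
\max_{\B}\,(\zeta_\B-1)|\B|\ \le\ 4\beta\ <\ \min_G\,2|G|/c(G).
\]
If the magnitudes within each run differ by a factor of at most $r$, then $\zeta_\B\le r^2$. So any ratio $r$ is allowed when the gaps are long enough. In contrast, $\|\bm W^\dagger\|_\infty=2\lfloor\ell^2/4\rfloor/\ell$, where $\ell$ is the largest length of a nonzero block. Thus \eqref{eq:old} forces $x_n^2/\varsigma_k^2=1+O(1/\ell)$ away from the ends of the blocks.
\end{rmrk}

\begin{rmrk}
Necessity also shows that groups of similar magnitudes need not be selected. Let $|x_n|$ be positive and strictly increasing. By (c), all signs equal $1$ for every $\beta$. If $1<k<K$ and $|\B_k|\ge2$, the first index of $\B_k$ has $\theta_P<1/|\B_k|$ and violates \eqref{eq:C2}. For example, no $\alpha$ splits $(1,1.01,10,10.01,100,100.01)$ into its three natural pairs. This limits the informal criteria in \cite[Remark 1]{KCY}, and it parallels the staircase effect of the fused lasso \cite{RW}.
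\end{rmrk}

\section{Application of the characterization to recovery from Gaussian measurements}
\subsection{Problem formulation}
Let $\bm A\in\mathbb R^{m\times N}$ have independent standard normal entries. A convex function $\varphi\colon\mathbb R^N\to\mathbb R$ \emph{recovers} $\x$ if $\x$ is its unique minimizer on $\{\x'\mid\bm A\x'=\bm A\x\}$. Assume $\bm0\notin\partial\varphi(\x)$. The statistical dimension of the descent cone of $\varphi$ at $\x$ is
\[
\delta(\varphi,\x):=\E\dist^2\bigl(\g,\cone\partial\varphi(\x)\bigr),\qquad\g\sim\mathcal N(\bm0,\bm I_N).
\]
We use the following consequence of \cite[Theorem 7.1]{ALMT}. Along any sequence of problems with $\delta\to\infty$, and for any fixed $\eps>0$, the probability of recovery tends to $1$ if $m\ge(1+\eps)\delta$ and to $0$ if $m\le(1-\eps)\delta$. Our task is therefore to find $\delta(\psi_\alpha,\x)$ up to a factor $1+o(1)$. By Theorem \ref{th:select}(d), it equals $\delta(\Omega_{\beta_\alpha},\x)$.

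For real $y\ge\ell>0$, let $H(\ell,y):=\frac12\bigl(y-\ell-\ell\log(y/\ell)\bigr)$, which is convex and increasing in $y$. For $L\ge0$, let $Q(\ell,L)$ be the solution $y\ge\ell$ of $H(\ell,y)=L$. The tangent bound $\log(y/\ell)\le\log p+y/(p\ell)-1$ gives, for $L>0$,
\begin{equation}\label{eq:Qmin}
Q(\ell,L)=\min_{p>1}\frac p{p-1}(\ell\log p+2L),
\end{equation}
with the minimum attained at $p=Q(\ell,L)/\ell$. So $Q$ is concave, increasing, and positively homogeneous in $(\ell,L)$. From the definition of $H$ and from $1+2a+2a^2\le e^{2a}$ with $a=\sqrt{L/\ell}$, we get
\begin{equation}\label{eq:Qbound}
\ell+2L\le Q(\ell,L)\le\ell+2\sqrt{\ell L}+2L\le2\ell+3L .
\end{equation}

\subsection{Threshold for a given signal and tuning}
Given $\x$ and $\beta$, put $b:=4\beta$ and $r_G:=\sqrt{(|G|-2\beta c(G))_+}$ for each gap $G$. Define the \emph{effective sparsity}
\begin{equation}\label{eq:F}
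F:=N-\sum_Gr_G^2=s+\sum_G\min\{|G|,2\beta c(G)\}\ \le\ s+bR .
\end{equation}

\begin{theo}\label{th:threshold}
Let $\alpha>0$, $\beta=\beta_\alpha$, and $L:=\log(N/F)$. Define $\tau\ge1$ and $\Delta$ by
\[
\tau^2:=\sup_{\ell=1,2,\dots}\frac{Q(\ell,L)}{\ell+4\beta},\qquad
\Delta:=s+\tau^2F+\sum_G\bigl(\sqrt{|G|}-\tau r_G\bigr)_+^2 .
\]
Along every sequence of triples $(N,\x,\alpha)$ with $F/N\to0$, we have $\Delta\to\infty$ and $\delta(\psi_\alpha,\x)=(1+o(1))\Delta$.
\end{theo}

In particular, for given $\beta$ the first-order threshold depends only on the support of $\x$. The proof needs three lemmas. Let $S:=\supp\sg^\beta$, so that $S^c$ is the union of the open gaps. Let $J$ be the number of open gaps, and put
\[
f(A):=|A|+2\beta c(A),\qquad\gamma(I):=f(S\cup I)-f(S),\qquad\Gamma(t):=\sum_{G\text{ open}}\bigl(\sqrt{|G|}-tr_G\bigr)_+^2 .
\]
Then $s\le|S|\le F$ and $\Delta=|S|+\tau^2F+\Gamma(\tau)$. For an interval $I$ in an open gap $G$, counting adjacent pairs gives
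\begin{equation}\label{eq:gamma}
\begin{cases}
\gamma(I)=r_G^2&\text{if }I=G,\\
|I|\le\gamma(I)\le|I|+b&\text{if $I\ne G$ contains an endpoint of $G$},\\
\gamma(I)=|I|+b&\text{otherwise}.
\end{cases}
\end{equation}

\begin{lemm}\label{lem:sub}
Let $\bu^\circ:=(x_n/\sigma_n^\beta)_{n\in S}$ and $\V:=\{\bv\in\mathbb R^{S^c}\mid\|\bv_I\|^2\le\gamma(I)\text{ for all intervals }I\subset S^c\}$. Then $\partial\Omega_\beta(\x)=\{\bu^\circ\}\times\V$ and $\|\bu^\circ\|^2=F$. Moreover, $\|\bv\|^2\le N-F$ on $\V$.
\end{lemm}

\begin{proof}
Since $\Omega_\beta$ is finite and sublinear, $\partial\Omega_\beta(\x)$ is nonempty. It consists of the vectors $\bu$ such that $\bu^{\mathsf T}\x'\le\Omega_\beta(\x')$ for all $\x'$, with equality at $\x$. For $\sigma_n\ge0$, the minimum of $\phi(a,\sigma_n)-u_na$ is $\sigma_n(1-u_n^2)/2$, attained only at $a=\sigma_nu_n$. With $A_t:=\{n\mid\sigma_n>t\}$,
\[
\sum_n\sigma_n(1-u_n^2)+2\beta\|\D\sg\|_1=\int_0^\infty\bigl(f(A_t)-\|\bu_{A_t}\|^2\bigr)\,dt .
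\]
Hence $\bu^{\mathsf T}\x'\le\Omega_\beta(\x')$ holds for all $\x'$ if and only if
\begin{equation}\label{eq:dual}
\|\bu_A\|^2\le f(A)\qquad\text{for all }A\subset[N].
\end{equation}
Under \eqref{eq:dual}, equality at $\x$ forces $x_n=\sigma_n^\beta u_n$, that is, $\bu_S=\bu^\circ$. Conversely, $\bu_S=\bu^\circ$ gives $\bu^{\mathsf T}\x=\sum_k\sqrt{d_kE_k}=\Omega_\beta(\x)$ by Theorem \ref{th:select}(b). Since $\sum_kd_k=N$, we also have $\|\bu^\circ\|^2=\sum_{k:E_k>0}d_k=F=f(S)$.

It remains to show that, for $\bu_S=\bu^\circ$, condition \eqref{eq:dual} is equivalent to $\bu_{S^c}\in\V$. Taking $A=S\cup I$ gives one direction. For the other, \eqref{eq:dual} holds for subsets of $S$, because some subgradient exists. The maximal intervals $I$ of $A\setminus S$ are pairwise nonadjacent, so submodularity of $f$ gives
\[
f(A)\ge f(A\cap S)+f(A\cup S)-f(S)=f(A\cap S)+\sum_I\gamma(I)\ge\|\bu_A\|^2 .
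\]
The last assertion follows by summing $\|\bv_G\|^2\le r_G^2$.
\end{proof}

For $\eps\in(0,1)$, put $\kappa:=(\eps-\log(1+\eps))/4>0$. The symbol $C_\eps$ denotes constants that depend only on $\eps$.

\begin{lemm}\label{lem:chi}
Let $X$ be chi-squared with $\ell$ degrees of freedom, and let $y\ge\ell$. With an absolute constant $c_0>0$,
\[
\E\bigl[X\,1\{X>(1+\eps)y\}\bigr]\le C_\eps e^{-H(\ell,y)-\kappa y},\qquad
\Pr(X\ge y)\ge c_0\,y^{-1}e^{-H(\ell,y)} .
\]
\end{lemm}

\begin{proof}
Let $y':=(1+\eps)y$ and $\lambda:=(1-\ell/y')/2$. The expectation is at most
\[
e^{-\lambda y'}\E[Xe^{\lambda X}]=e^{-\lambda y'}\ell(1-2\lambda)^{-\ell/2-1}=y'e^{-H(\ell,y')}.
\]
The first bound follows because $H(\ell,y')\ge H(\ell,y)+2\kappa y$ and $ye^{-\kappa y}$ is bounded. By Stirling's formula, the density of $X$ at $y$ is at least an absolute constant times $\sqrt\ell\,y^{-1}e^{-H(\ell,y)}$. Integrating over $[y,y+1]$ and using $\partial_yH\le1/2$ gives the second bound.
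\end{proof}

As in \cite{CRPW}, we bound $\delta$ from above by exhibiting a scaled subgradient close to $\g$. The constraints defining $\V$ overlap at all scales. We satisfy them together by erasing every interval on which $\g$ is too large.

\begin{lemm}\label{lem:bounds}
Let $\eps\in(0,1)$.
\begin{enumerate}
\item[(i)] $\delta(\Omega_\beta,\x)\ge(1-\eps)\max\{F,\ s(2-s/N)\}-1/\eps$.
\item[(ii)] Let $t_0\ge1$ and $L'\ge0$ satisfy $t_0^2(\ell+b)\ge Q(\ell,L')$ for all $\ell=1,2,\dots$. Then, for $t:=\sqrt{1+\eps}\,t_0$,
\[
\E\dist^2(\g_{S^c},t\V)\le\bigl(\sqrt{\Gamma(t_0)}+\sqrt{2J}\bigr)^2+C_\eps\bigl(J+Ne^{-L'-\kappa\max\{b,2L'\}}\bigr).
\]
\end{enumerate}
\end{lemm}

\begin{proof}
(i) By Lemma \ref{lem:sub}, $\delta=\E\inf_{t\ge0}Y(t)$, where $Y(t):=\|\g_S-t\bu^\circ\|^2+\dist^2(\g_{S^c},t\V)$. The variable $\xi:=\g_S^{\mathsf T}\bu^\circ/\sqrt F$ is standard normal, and
\begin{equation}\label{eq:Y}
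Y(t)\ge\|\g_S\|^2-\xi^2/\eps+(1-\eps)\bigl[t^2F+\dist^2(\g_{S^c},t\V)\bigr].
\end{equation}
We have $\|\g_{S^c}\|\le t\sqrt{N-F}+\dist(\g_{S^c},t\V)$. By the Cauchy--Schwarz inequality, the bracket is therefore at least $\|\g_{S^c}\|^2F/N$. Take expectations and note that
\[
|S|+(N-|S|)F/N=N-(N-|S|)(N-F)/N\ge\max\{F,\ s(2-s/N)\}.
\]

(ii) For an interval $I$ in an open gap $G$, let $y_I:=|I|$ if $I$ contains an endpoint of $G$, and $y_I:=t_0^2(|I|+b)$ otherwise. Call $I$ bad if $\|\g_I\|^2>(1+\eps)y_I$. For $n\in G$, set $v_n:=0$ if $n$ lies in a bad interval, and $v_n:=g_n\min\{1,tr_G/\|\g_G\|\}$ otherwise.

Then $\|\bv_G\|\le tr_G$. For $I\ne G$, either $\bv_I=\bm0$ or $\|\bv_I\|^2\le(1+\eps)y_I\le t^2\gamma(I)$ by \eqref{eq:gamma}. So $\bv\in t\V$, and
\[
\|\g_{S^c}-\bv\|^2\le\sum_{G\text{ open}}(\|\g_G\|-tr_G)_+^2+\sum_{I\text{ bad}}\|\g_I\|^2 .
\]
Put $Z:=\sum_{G\text{ open}}(\|\g_G\|-\sqrt{|G|})^2$. Each term is at most $(\|\g_G\|^2-|G|)^2/|G|$, so $\E Z\le2J$. The first sum above is at most $(\sqrt{\Gamma(t_0)}+\sqrt Z)^2$, which gives the first term of the bound.

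For the second sum, apply Lemma \ref{lem:chi} to the intervals of length $\ell$. At most $2J$ of them contain an endpoint of a gap, and each contributes at most $C_\eps e^{-\kappa\ell}$. There are at most $N$ others. They satisfy $H(\ell,y_I)\ge L'$ and, by \eqref{eq:Qbound}, $y_I\ge\ell+\max\{b,2L'\}$. Summing the geometric series in $\ell$ completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:threshold}]
We have $L\to\infty$. Since $F<N$, we have $1\le J\le R+1\le2s$, and hence $F\ge s+2\beta J\ge J(1+b)/2$. By \eqref{eq:Qbound}, $2L/(1+b)\le\tau^2\le2+3L$. Also, $\tau\ge1$ gives
\begin{equation}\label{eq:gapterm}
\bigl(\sqrt{|G|}-\tau r_G\bigr)_+^2\le\frac{(|G|-r_G^2)^2}{|G|}\le\min\Bigl\{|G|-r_G^2,\ \frac{b^2}{|G|}\Bigr\}.
\end{equation}
Together, these bounds yield
\[
JL\le\tau^2F\le\Delta\le(1+\tau^2)F\le(3+3L)F=o(N).
\]
In particular, $\Delta\to\infty$ and $J=o(\Delta)$. Fix $\eps\in(0,1)$.

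\emph{Upper bound.} Apply Lemma \ref{lem:bounds}(ii) with $t_0=\tau$ and $L'=L$. Since $Ne^{-L}=F$,
\[
\delta\le\E Y(t)\le|S|+(1+\eps)\tau^2F+\bigl(\sqrt{\Gamma(\tau)}+\sqrt{2J}\bigr)^2+C_\eps(J+Fe^{-2\kappa L})\le(1+\eps+o(1))\Delta .
\]

\emph{Lower bound for $t\ge t_1:=\sqrt{1-\eps}\,\tau$.} The function $\Phi(t):=t^2F+\Gamma(t)$ is nondecreasing for $t\ge1$, because there
\[
\tfrac12\Phi'(t)\ge F-\sum_Gr_G\bigl(\sqrt{|G|}-r_G\bigr)\ge F-\sum_G(|G|-r_G^2)=s .
\]
As $\Gamma$ is nonincreasing, it follows that $\Phi(t)\ge(1-\eps)\Phi(\tau)$ for all $t\ge t_1$. The constraints $\|\bv_G\|\le r_G$ and the triangle inequality show that the bracket in \eqref{eq:Y} is at least $(\sqrt{\Phi(t)}-\sqrt Z)_+^2$. The variables $Z$, $\xi^2$, and $\|\g_S\|^2-|S|$ are all $o(\Delta)$ in probability, and $\Delta=|S|+\Phi(\tau)$. Hence $\inf_{t\ge t_1}Y(t)\ge(1-3\eps)\Delta$ with probability tending to one.

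\emph{Lower bound for $t\le t_1$.} Here $t\V\subset t_1\V$. It suffices to show that $\dist^2(\g_{S^c},t_1\V)\ge\Delta$ with probability tending to one.

If $\tau^2\le1+\eps$, then $t_1^2\le1-\eps^2$, and the distance is at least $\|\g_{S^c}\|-\sqrt{(1-\eps^2)N}$. Since $|S|=o(N)$, this is at least a positive constant times $\sqrt N$ with probability tending to one. The claim follows from $\Delta=o(N)$.

If $\tau^2>1+\eps$, the supremum defining $\tau^2$ is attained at some $\ell$, because the ratio tends to $1$ as $\ell\to\infty$. Write $Q:=Q(\ell,L)=\tau^2(\ell+b)$. Then $L\ge H(\ell,(1+\eps)\ell)=2\kappa\ell$, so $\ell\le Q\le C_\eps L$. Since $J\ell\le C_\eps FL=o(N)$, the set $S^c$ eventually contains at least $(N-|S|)/\ell-J\ge N/(2\ell)$ disjoint intervals of length $\ell$.

Let $y:=(1-\eps/2)Q+(\eps/2)\ell$. Convexity gives $H(\ell,y)\le(1-\eps/2)L$. The number of these intervals $I$ with $\|\g_I\|^2\ge y$ is binomial. By Lemma \ref{lem:chi}, its mean is at least
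\[
\frac{c_0N}{2\ell y}\,e^{-(1-\eps/2)L}\ge\frac{Fe^{\eps L/2}}{C_\eps L^2}.
\]
This is of larger order than $FL$, and hence than $\Delta$. By Chebyshev's inequality, the number exceeds half its mean with probability tending to one. Since $\gamma(I)\le\ell+b$, each such interval contributes at least
\[
\bigl(\sqrt y-t_1\sqrt{\ell+b}\bigr)^2\ge\bigl(\sqrt{1-\eps/2}-\sqrt{1-\eps}\bigr)^2Q
\]
to the squared distance. As $Q\ge1$, the claim follows.

Since $Y\ge0$, the two lower bounds give $\delta\ge(1-3\eps-o(1))\Delta$. Letting $\eps\downarrow0$ completes the proof.
\end{proof}

\subsection{Optimal tuning and comparison with a known partition}
Let $L_0:=\log(N/s)$, let $q$ and $m^\star$ be as in \eqref{eq:mstar}, and put
\[
\beta^\star:=\frac{L_0}{2\log q},\qquad\alpha^\star:=T(\beta^\star).
\]
We call a sequence of signals \emph{well separated} if $x_1=x_N=0$ and $\sum_G1/|G|=o(R/L_0)$. The second condition says that the harmonic mean of the gap lengths is of larger order than $\log(N/s)$. It places no condition on the lengths or the entries of the runs.

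\begin{theo}\label{th:optimal}
Consider any sequence of signals with $R/N\to0$ and $\limsup s/N<1$. Then $m^\star\to\infty$, and the following hold.
\begin{enumerate}
\item[(a)] $\delta(\psi_{\alpha^\star},\x)\le(4/3+o(1))m^\star$. The factor $4/3$ can be replaced by $1$ if the signals are well separated, or if $s/(RL_0)$ tends to $0$ or to $\infty$.
\item[(b)] For well-separated signals, $\inf_{\alpha>0}\delta(\psi_\alpha,\x)=(1+o(1))m^\star$.
\item[(c)] Suppose that $\bar\ell:=s/R$ is an integer dividing $N$. Let $\|\cdot\|_{2,1}$ be the mixed $\ell_2/\ell_1$ norm of the partition into blocks of length $\bar\ell$, and let $\x'$ be nonzero on exactly $R$ of these blocks. Then $\delta(\|\cdot\|_{2,1},\x')=(1+o(1))m^\star$.
\end{enumerate}
\end{theo}

\begin{proof}
Passing to subsequences, we may assume $s/N\to\rho\in[0,1)$. By definition, $sq=Q(s,RL_0)$. So \eqref{eq:Qbound} gives $q\le2+3L_0$ and $m^\star\ge s+2L_0\to\infty$. For $b^\star:=4\beta^\star$ we have
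\begin{equation}\label{eq:bR}
b^\star R=s\,\frac{q-1-\log q}{\log q}.
\end{equation}
In both cases below, $F<N$ eventually holds at $\beta^\star$. Then some gap is open, so $\alpha^\star>0$ and $\beta_{\alpha^\star}=\beta^\star$ by Theorem \ref{th:select}(d).

\emph{Parts (a) and (b) for $\rho>0$.} Here $q\to1$ and $m^\star/N\to\rho(2-\rho)$. Lemma \ref{lem:bounds}(i) gives the lower bound for every $\alpha$.

At $\beta^\star$ we have $b^\star\to\infty$ and $b^\star R=o(N)$. Hence $|S|$ and $F$ are $\rho N+o(N)$, while $J$ and $\Gamma(1)$ are $o(N)$. Lemma \ref{lem:bounds}(ii) with $t_0=1$ and $L'=0$ gives $\bv\in t\V$, where $t^2=1+\eps$, with $\E\|\g_{S^c}-\bv\|^2=o(N)$. The vector $(1-\rho)(t\bu^\circ,\bv)$ lies in $\cone\partial\Omega_{\beta^\star}(\x)$. Therefore
\[
\delta\le|S|+(1-\rho)^2(1+\eps)F+\rho^2(N-|S|)+o(N)\le\bigl(\rho(2-\rho)+\eps+o(1)\bigr)N .
\]
Since $\eps$ is arbitrary, the upper bound holds with factor $1$.

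\emph{Part (a) for $\rho=0$.} Now $m^\star=(1+o(1))s(1+q)$. Put $t_0^2:=q\log q/(q-1)\ge1$. Taking $p=q$ in \eqref{eq:Qmin} gives
\[
Q(\ell,L_0)\le t_0^2(\ell+b^\star)\quad\text{for all }\ell,\qquad t_0^2(s+b^\star R)=sq .
\]
At $\beta^\star$ we have $L\le L_0$, so $\tau\le t_0$. By \eqref{eq:F}, $F\le\tau^2F\le sq=o(N)$. Theorem \ref{th:threshold} therefore applies, and \eqref{eq:gapterm} gives
\[
\Delta\le s(1+q)+\min\Bigl\{b^\star R,\ (b^\star)^2\sum_G\frac1{|G|}\Bigr\}.
\]

The function $\log q-3(q-1)/(q+4)$ vanishes at $q=1$ and has derivative $1/q-15/(q+4)^2>0$. By \eqref{eq:bR}, this implies $b^\star R\le s(1+q)/3$. If $s/(RL_0)$ tends to $0$ or $\infty$, then $q$ tends to $\infty$ or $1$, respectively, and \eqref{eq:bR} gives $b^\star R=o(sq)$. Finally, $e^a-1-a\le a^2e^a/2$ with $a=\log q$ gives $(b^\star)^2R/L_0\le sq$. So the second entry of the minimum is $o(sq)$ for well-separated signals.

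\emph{Part (b) for $\rho=0$.} Take any sequence of parameters $\alpha$. Where $F\ge m^\star$, Lemma \ref{lem:bounds}(i) suffices. Otherwise $s\le F\le s(3+3L_0)$, so $L/L_0\to1$ and Theorem \ref{th:threshold} applies. It remains to show $\tau^2F\ge(1-o(1))sq$.

Define $\omega\to\infty$ by $\sum_G1/|G|=R/(\omega^2L_0)$, and let $b':=\min\{b,\omega L_0\}$. Using $\min\{|G|,a\}\ge a-a^2/|G|$ with $a=b'c(G)/2\le b'$ in \eqref{eq:F}, we get
\[
F\ge s+b'R-(b')^2\sum_G\frac1{|G|}\ge(1-1/\omega)(s+b'R).
\]
If $b'=\omega L_0$, the claim follows from $\tau\ge1$ and
\[
sq\le s+2\sqrt{sRL_0}+2RL_0\le(1+\omega^{-1/2}+2\omega^{-1})(s+\omega RL_0).
\]
If $b'=b$, take $\ell:=\lfloor s/R\rfloor\ge1$. The definition of $\tau$ and \eqref{eq:Qmin} give
\[
\tau^2(s+bR)\ge R\,Q(\ell,L)\ge(L/L_0)\,R\,Q(\ell,L_0).
\]
By concavity and \eqref{eq:Qbound},
\[
Q(s/R,L_0)-Q(\ell,L_0)\le Q(2,L_0)-Q(1,L_0)\le1+2\sqrt{2L_0}=o\bigl(Q(s/R,L_0)\bigr).
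\]
Since $R\,Q(s/R,L_0)=sq$, the claim follows.

\emph{Part (c).} Give each block the weight $\sqrt{\bar\ell}$, and let $S$ be the union of the active blocks. The subdifferential again has the form $\{\bu^\circ\}\times\V$. Now $\|\bu^\circ\|^2=|S|=s$, and $\V$ is the product of balls of radius $\sqrt{\bar\ell}$ over the inactive blocks. Erasing the inactive blocks on which $\g$ has energy above $(1+\eps)t_0^2\bar\ell$, Lemma \ref{lem:chi} gives
\[
\E\dist^2\bigl(\g_{S^c},\sqrt{1+\eps}\,t_0\V\bigr)\le C_\eps Ne^{-H(\bar\ell,\,t_0^2\bar\ell)-\kappa t_0^2\bar\ell}\qquad(t_0\ge1).
\]

If $\rho>0$, take $t_0=1$. The right side is $o(N)$ because $\bar\ell\to\infty$, and the upper bound follows as above. The proof of Lemma \ref{lem:bounds}(i) holds with $F=s$ and gives the lower bound.

If $\rho=0$, take $t_0^2=q$, so that $t_0^2\bar\ell=Q(\bar\ell,L_0)$. The right side is $o(s)$, and hence $\delta\le s+(1+\eps)qs+o(s)$. For the lower bound, repeat the proof of Theorem \ref{th:threshold} with $F=s$, $\tau^2=q$, and $b=\Gamma=Z=0$. The disjoint intervals in its last case are the inactive blocks, with $\ell=\bar\ell$.
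\end{proof}

\begin{rmrk}
The range $\beta\le1/4$ of \cite{KCY} misses most of the gain for long runs. Let $s/N\to0$. For $\beta=0$, Theorem \ref{th:threshold} returns the classical $\ell_1$ threshold $(2+o(1))sL_0$. For $\beta\le1/4$, we have $s\le F\le2s$ and $\tau^2\ge L$, so at least $(1-o(1))sL_0$ measurements are needed. If the mean run length is of larger order than $L_0$, then $(2+o(1))s$ measurements suffice at $\beta^\star$. Indeed, $\beta^\star\to\infty$ in every case of Theorem \ref{th:optimal}.
\end{rmrk}

\begin{rmrk}
By \eqref{eq:Qbound}, $m^\star\le2s+2\sqrt{sRL_0}+2RL_0$. For comparison, \cite{RRN} gives the upper bound $2s+2\sqrt{2sR\log(M-R)}+2R\log(M-R)$ when $R$ of $M$ prescribed groups of size $s/R$ are active. For $\rho>0$, the value $\rho(2-\rho)N$ is the long-block limit known for a given partition \cite{DJM}. Part (c) is included so that the benchmark is available in all regimes.
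\end{rmrk}

\begin{rmrk}
The multiplier $\beta^\star$ depends only on $(N,s,R)$, whereas $\alpha^\star$ depends on the signal. By \eqref{eq:value}, the convex penalty $\Omega_{\beta^\star}$ has the same threshold as $\psi_{\alpha^\star}$, so this threshold is attained without knowledge of the magnitudes. Theorems \ref{th:threshold} and \ref{th:optimal} concern a fixed signal and noiseless Gaussian measurements. They do not cover structured matrices such as those in the angular power spectrum problem of \cite{KCY}.
\end{rmrk}

\end{document}
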